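# The Function Space of ReLU Neural Networks under Basis-path Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis-path norm was proposed by Zheng et al. as a rescaling-invariant capacity measure and regularizer for ReLU networks. We ask which functions it favors, and answer this for wide networks on positive inputs, at every depth $L\ge3$. As the width $H$ grows, the least basis-path norm that fits a dataset decays like $H^{-2}$, and we determine the limiting coefficient exactly. Within a factor of four, it is the least total energy of a sum of max-min strings with $L-2$ steps. This convex cost becomes a traveling salesman length as $L$ grows. We then determine what depth is worth. Approximating the unit ball of depth $k+2$ at depth $m+2\le k+2$ costs $\exp(\tilde\Theta(\min\{\sqrt k,k/m\}))$ in dimension $2k+1$. The same exponent governs the sample complexity of basis-path regularization. In particular, dividing the depth by a polylogarithmic factor can turn a polynomial sample size into a superpolynomial one.

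## 1 Introduction

A large ReLU network can fit its training set in many ways, and the regularizer decides which fit is returned. This choice is described by the *representation cost* of a function, i.e., the least penalty of a network that computes it. For weight decay with one hidden layer, the cost is a variation norm over single ReLUs (Bach 2017; Savarese et al. 2019; Ongie et al. 2020). For deeper networks, explicit descriptions are much harder to obtain.

Zheng et al. (2019) proposed a penalty of an unusual kind. They split the basis paths of Meng et al. (2019) into negative paths, whose magnitudes are pulled toward one, and positive paths, which are pulled toward zero. The resulting *basis-path norm* (BP norm) vanishes at a bundle of disjoint wires, and is infinite at the zero network. They bounded the generalization error in terms of it. Its representation cost does not seem to have been studied.

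In this work, we compute that cost. In a wide network, some wires carry copies of the input and the others are switched off. Many tiny weights from the first kind add up to a linear signal on the second kind, which then computes a nested sequence of maxima and minima. All further interaction between wires is negligible. Hence the network is close to a sum of independent chains of width one, with an error bound that does not depend on the depth (Lemma 1). This gives the exact limiting cost (Theorem 1).

Depth enters the cost through the length of the chains. We prove upper and lower bounds on the price of replacing long chains by short ones, which match up to logarithmic factors in the exponent (Theorem 2).

Finally, we transfer both bounds to learning with networks of finite width (Theorem 3). BP regularization learns a certain target from polynomially many samples at depth $k+2$. At depth $m+2$, the number it needs is $\exp(\tilde\Theta(\min\{\sqrt k,k/m\}))$.

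### Related Work

Function spaces of deep networks have been studied mainly for weight decay and for the path norm of Neyshabur, Tomioka, and Srebro (2015). Jacot (2023) studied weight decay at infinite depth. Ongie and Parhi (2026) obtained quasi-Banach spaces at finite depth, and Nakhleh and Nowak (2026) studied variation spaces defined recursively over the layers. The cost found here is given by an explicit dictionary with finitely many parameters.

The closest learning result is that of Parkinson et al. (2024), who separated depths two and three in sample complexity under weight decay. We borrow their comparison with a cheap interpolant. For the BP norm, we obtain a nearly tight trade-off between every pair of depths. The depth hierarchy of Safran (2026) concerns the number of neurons.

Max-min strings, and their realization by narrow networks that carry the input along, are due to Hanin and Sellke (2017). Exact representation by maxima of few arguments was studied by Wang and Sun (2005) and Koutschan et al. (2023). Approximation of the maximum was studied by Safran, Reichman, and Valiant (2024).

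The proof of Theorem 2 uses tools from Boolean complexity. The hard target is set intersection (Razborov 2003). The witness comes from the pattern matrix method (Sherstov 2011), in the form given by Lee and Zhang (2010). The exponent $k/m$ is known from degree-weight trade-offs for polynomials approximating AND (Bogdanov and Williamson 2017; Bogdanov et al. 2019). Our lower bound must handle chains whose pieces are arbitrary linear functions of all the inputs.

## 2 Preliminaries

In this section, we introduce the networks and the BP norm.

The input space is $\mathcal X=[1,2]^{d-1}\times\{1\}$, where the last coordinate supplies biases. Any bounded dataset can be normalized into $\mathcal X$, and our proofs use the positivity of the inputs. A network $N_w$ has $L=m+2\ge3$ fully connected layers, activation $\sigma(\cdot)=\max(\cdot,0)$, and one output. Its hidden layers $1,\dots,m+1$ have width $H$, a multiple of $2d$. As in Ongie et al. (2020), a *predictor* is $N_w$ plus an unpenalized member of the space $\mathrm{Lin}$ of linear functions.

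The value of an input-output path is the product of its weights. *Strand* $j$ is the path that starts at the input $i(j)\equiv j\pmod d$ and passes through node $j$ of each hidden layer. The edges of the strands form the *skeleton*. The negative basis paths are the $H$ strands, with values $p^-$. The positive basis paths are the paths with exactly one non-skeleton edge, with values $p^+$.

We fix $q\in\{2,\infty\}$, put $\kappa=1-1/q$, and define
$$\phi_q(w)=\big\|(\log|p^-|,\ p^+)\big\|_q,\qquad \Theta(w)=\Big(\frac{mH^2}{d}\Big)^{\kappa}\phi_q(w).$$
Here $\phi_\infty$ is the BP norm of Zheng et al., and $\phi_2^2$ is their regularizer with $\lambda_1=2$, $\lambda_2=1$. All results hold for both values of $q$.

If $\phi_q(w)<\infty$, all skeleton weights are nonzero. Rescaling the hidden nodes from the output backward changes neither the function nor the path values, and gives
$$o^1_j=\sigma\big(s^0_jr_jx_{i(j)}+(Ax)_j\big),\qquad o^{l+1}_j=\sigma\big(s^l_jo^l_j+(E^lo^l)_j\big),\qquad N_w=\sum_jv_jo_j^{m+1}.\tag{1}$$
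Here $1\le l\le m$, the $s^l_j$ and $v_j$ are signs, $r_j=|p_j^-|$, and $A,E^l$ vanish on the skeleton. Up to sign, the entries of $p^+$ are the non-skeleton entries $A_{ji}$ and $P^l_{jj'}:=r_{j'}E^l_{jj'}$.

Strand $j$ is *live* at layer $l$ if $s^0_j=\dots=s_j^{l-1}=1$, and *dead* otherwise. We use $c,C$ for positive absolute constants that may change from line to line.

## 3 The Representation Cost of Basis-path Norm

In this section, we define the string norm and prove that it describes the BP norm of wide networks.

### 3.1 The Definition of String Norm

An *$m$-string* is given by vertices $z_0,\dots,z_m\in\mathbb R^d$ and labels $\epsilon_1,\dots,\epsilon_m\in\{\pm1\}$. Its *pieces* are $\ell_l(x)=\langle z_l,x\rangle$, and its value is $g=g_m$, where
$$g_0=\ell_0,\qquad g_l=\begin{cases}\max(g_{l-1},\ell_l)&\text{if }\epsilon_l=1,\\ \min(g_{l-1},\ell_l)&\text{if }\epsilon_l=-1.\end{cases}$$
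Its *steps* are $\Delta_l=z_l-z_{l-1}$, and its *energy* is $m^\kappa\|(\Delta_1,\dots,\Delta_m)\|_q$. The energy lies between $\sum_l\|\Delta_l\|_q$ and $m\max_l\|\Delta_l\|_q$. Scalar multiples of strings are strings, and subtracting $\ell_0$ from every piece makes $z_0=0$.

**Proposition 1.** *Let $y_0=0$ and $y_l=\sigma(s_ly_{l-1}+\langle u_l,x\rangle)$ for $1\le l\le m$, and let $s_l,v\in\{\pm1\}$. Up to a linear function, $vy_m$ is an $m$-string with $z_0=0$ and steps $\pm u_l$. Every $m$-string with $z_0=0$ arises in this way.*

The proof is in the supplementary materials.

**Definition 1.** *Let $\mathcal B_m$ be the convex hull of the $m$-strings with $z_0=0$ and energy at most one. For $S\subset\mathcal X$, the string norm is*
$$\|f\|_{m,S}=\inf\{\tau>0:\ f\in\tau\mathcal B_m+\mathrm{Lin}\ \text{on }S\}.$$
*We omit $S$ when $S=\mathcal X$.*

This is a seminorm, equal to the least total energy of strings that sum to $f$ modulo $\mathrm{Lin}$. We will use three elementary facts.

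1. The members of $\mathcal B_m$ are bounded by $2d$ on $\mathcal X$.
2. A string with fewer than $m$ steps becomes an $m$-string if its last vertex and label are repeated.
3. We have $\sigma(\langle u,\cdot\rangle)\in\|u\|_q\mathcal B_m$, by taking $z_l=lu/m$ and all labels $1$. In particular, $\|\cdot\|_{m,S}$ is finite when $S$ is finite.

The exact limit also depends on how many strands are live. A *profile* is an array $a$ with $1=a_{0,i}\ge a_{1,i}\ge\dots\ge a_{m,i}\ge0$ for $i\le d$. The profile of a network records the fraction $a_{l,i}$ of the strands from input $i$ that are live at layer $l$. The fraction of all strands that are first dead at layer $t$ is then $\theta_t=\frac1d\sum_i(a_{t-1,i}-a_{t,i})$.

**Definition 2.** *Let $\mathcal D_t(a)$ be the convex hull of the $m$-strings with $z_0=0$ and steps $\Delta_{l,i}=a_{l,i}^\kappa\zeta_{l,i}$, where $m^\kappa\|\zeta\|_q\le1$ and $\zeta_l=0$ for $l<t$. Put*
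$$\mathcal K(a)=\Big\{\sum_{t=1}^m\theta_t^\kappa c_tg_t:\ g_t\in\mathcal D_t(a),\ c_t\ge0,\ \|(c_t)\|_q\le1\Big\},\qquad\mathcal K=\bigcup_a\mathcal K(a).$$
*Define $R_{m,S}(f)$ as in Definition 1, with $\mathcal K$ in place of $\mathcal B_m$.*

Each $\mathcal K(a)$ is convex. Since $\sum_t\theta_t\le1$, Hölder's inequality gives $\mathcal K(a)\subset\mathcal B_m$. The *balanced* profile, with $a_{l,i}=1/2$ for all $l\ge1$, has $\mathcal K(a)=4^{-\kappa}\mathcal B_m$.

### 3.2 The Limit of Wide Networks

**Theorem 1.** *For every $m\ge1$, every finite $S\subset\mathcal X$ and every $f:S\to\mathbb R$,*
$$\lim_{H\to\infty}\ \inf\{\Theta(w):\ f\in N_w+\mathrm{Lin}\ \text{on }S\}=R_{m,S}(f).$$
*Moreover, $\|f\|_{m,S}\le R_{m,S}(f)\le4^\kappa\|f\|_{m,S}$.*

The proof depends on turning networks into strings and strings into networks.

**Lemma 1.** *Suppose $w$ has profile $a$ and $H\ge800d^2\Theta(w)^2$. Then some $g\in\Theta(w)\mathcal K(a)+\mathrm{Lin}$ satisfies*
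$$\sup_{\mathcal X}|N_w-g|\le\frac{20d^2\Theta(w)^2}{H}.$$

**Proof:** Put $\beta=\sqrt{mH}\,\phi_2(w)$. There are $dH+mH(H-1)\le2mH^2$ basis paths, so $\phi_2^2\le 2mH^2\phi_\infty^2$. For either $q$, it follows that
$$\beta^2\le2d^2\Theta(w)^2/H\le1/400.$$
In particular, $r_j\ge1/2$ for all $j$.

Step 1 (distance from the skeleton): Let $\bar o^l_j$ be $r_jx_{i(j)}$ if $j$ is live at layer $l$, and zero otherwise. Then $\bar o_j^{l+1}=\sigma(s_j^l\bar o_j^l)$. The vector $\xi^l=E^l\bar o^l$ is linear in $x$:
$$\xi^l_j=\langle u^l_j,x\rangle,\qquad u^l_{j,i}=\sum_{j'\text{ live at }l,\ i(j')=i}P^l_{jj'}.\tag{2}$$
By the Cauchy-Schwarz inequality and $d\le H$,
$$\|Ax\|_2\le2\beta,\qquad\sum_l\|\xi^l\|_2\le2\beta,\qquad\sum_l\|E^l\|_F\le\frac{2\beta}{\sqrt H}.\tag{3}$$
Let $\delta^l=o^l-\bar o^l$. Since $\sigma$ is 1-Lipschitz, $\|\delta^1\|_2\le2\beta$ and
$$\|\delta^{l+1}\|_2\le(1+\|E^l\|_F)\|\delta^l\|_2+\|\xi^l\|_2.$$
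Thus $\|\delta^l\|_2\le4\beta e^{2\beta}\le5\beta$ for all $l$.

Step 2 (decoupling the strands): Define $\tilde o^1=o^1$ and $\tilde o^{l+1}_j=\sigma(s^l_j\tilde o^l_j+\xi^l_j)$. Compared with (1), this omits only the term $E^l\delta^l$. Hence
$$\|o^{m+1}-\tilde o^{m+1}\|_2\le\sum_l\|E^l\|_F\|\delta^l\|_2\le10\beta^2/\sqrt H.$$
The function $g=\sum_jv_j\tilde o_j^{m+1}$ is therefore within $10\beta^2$ of $N_w$.

Step 3 (identifying each strand): By (3),
$$|(Ax)_j|+\sum_l|\xi_j^l|\le4\beta<r_jx_{i(j)}.$$
So $\tilde o^l_j$ is positive and linear in $x$ while $j$ is live, and it is zero at the first layer where $j$ is dead. A strand that is live at layer $m$ thus contributes a linear function, possibly zero. If $j$ is first dead at layer $t\le m$, Proposition 1 applies. Modulo $\mathrm{Lin}$, the strand contributes a string whose steps are zero for $l<t$ and $\pm u_j^l$ for $l\ge t$.

Step 4 (summing the energies): Let $\rho_j$ be the $\ell_q$ norm of $(P^l_{jj'})_{l,j'}$. The sum in (2) has $a_{l,i}H/d$ terms. By Hölder's inequality, the string of strand $j$ lies in $(mH/d)^\kappa\rho_j\mathcal D_t(a)$. The set $J_t$ of strands first dead at $t$ has size $\theta_tH$, so
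$$\sum_{j\in J_t}\rho_j\le(\theta_tH)^\kappa\|(\rho_j)_{j\in J_t}\|_q.$$
Since $\|\rho\|_q\le\phi_q(w)$, we get $g\in\Theta(w)\mathcal K(a)+\mathrm{Lin}$. $\Box$

**Lemma 2.** *Let $|S|\le n$.*

*(a) If $g\in\tau\mathcal K(a)$, then for all large $H$ there is a predictor in $\tau\mathcal K(a)$ that equals $g$ on $S$ and has $\Theta(w)\le(1+o(1))\tau$.*

*(b) If $g\in\tau\mathcal B_m$ and $H\ge4(n+1)$, there is a predictor in $\tau\mathcal B_m$ that equals $g$ on $S$ and has $\Theta(w)\le8\tau$.*

**Proof:** Write $g=\tau\sum_t\theta_t^\kappa c_tg_t$. By Carathéodory's theorem, each $g_t$ agrees on $S$ with a convex combination $\sum_\alpha\omega_{t,\alpha}g_{t,\alpha}$ of at most $n+1$ of the strings generating $\mathcal D_t(a)$. We may assume that all $\omega_{t,\alpha}>0$.

Take $r_j=1$ and $A=0$. Keep $\lceil a_{l,i}H/d\rceil$ strands from input $i$ live at layer $l$. The number $H_t$ of strands first dead at $t$ satisfies $|H_t-\theta_tH|\le d$.

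For each $t$ with $\theta_t>0$, put $H_t'=H_t-n-1$, which is positive for large $H$. Assign $h_{t,\alpha}=\lceil\omega_{t,\alpha}H_t'\rceil$ of these strands to $g_{t,\alpha}$. This uses at most $H_t$ strands. By Proposition 1, each assigned strand can compute
$$\tau\theta_t^\kappa c_t\,\frac{\omega_{t,\alpha}}{h_{t,\alpha}}\,g_{t,\alpha}$$
modulo $\mathrm{Lin}$, given suitable later signs and linear signals $\langle u_l,x\rangle$ for $l\ge t$. Supply $u_{l,i}$ by splitting it equally over the edges from the strands of input $i$ that are live at layer $l$. If there are no such strands, then $u_{l,i}=0$. Set all other non-skeleton weights to zero. Live strands then carry exact copies of the inputs, so the computation is exact.

Splitting a number over $h$ edges multiplies its $\ell_q$ norm by $h^{-\kappa}$. Each assigned strand therefore has $\rho_j\le(mH/d)^{-\kappa}\tau\theta_t^\kappa c_t/H_t'$, and
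$$\Theta(w)\le\tau\max_{t:\theta_t>0}\frac{(\theta_tH)^\kappa H_t^{1-\kappa}}{H_t'}.$$
The ratio tends to one, which proves (a). For (b), use the balanced profile and replace $\tau$ by $4^\kappa\tau$. Then $H_1=H/2$, and the ratio is at most two. $\Box$

**Proof of Theorem 1:** Lemma 2(a) bounds the upper limit by $R_{m,S}(f)$. Conversely, take networks that fit $f$, with $H\to\infty$ and $\Theta(w)\to\tau<\infty$. By Lemma 1, $f$ is within $O(1/H)$ of $\Theta(w)\mathcal K+\mathrm{Lin}$ on $S$. By Carathéodory's theorem, the restriction of $\mathcal K$ to $S$ is a continuous image of a compact parameter set, so it is compact. Hence $f\in\tau\mathcal K+\mathrm{Lin}$ on $S$. The last claim follows from $4^{-\kappa}\mathcal B_m\subset\mathcal K\subset\mathcal B_m$. $\Box$

We note three consequences. (1) The least BP norm is asymptotic to $dR_{m,S}/(mH^2)$, and the least BP regularizer to $dR_{m,S}^2/(mH^2)$, each with its own $q$. (2) Lemma 1 holds on all of $\mathcal X$, so it also describes the fitted network away from the data. (3) A 1-string is a signed ReLU plus a linear function. Thus the BP norm at depth three induces, within a constant factor, the variation norm of networks of depth two.

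### 3.3 The Limit of Deep Networks

For a finite set $Z\subset\mathbb R^d$, let $\mathrm{tsp}(Z)$ be the $\ell_q$ length of a shortest path that visits all of its points.

**Corollary 1.** *For finite $S$,*
$$\lim_{m\to\infty}\|f\|_{m,S}=\inf\Big\{\sum_j\mathrm{tsp}(Z_j):\ f\in\sum_j\pm\max_{z\in Z_j}\langle z,\cdot\rangle+\mathrm{Lin}\ \text{on }S\Big\},$$
*where the sums are finite.*

**Proof:** The right side is a finite seminorm $\|f\|_{\rm tsp}$ on $\mathbb R^S$, so it is continuous.

A path of length $\lambda$ with $m'<m$ segments can be subdivided into at most $m$ steps of length at most $\lambda/(m-m')$. The new vertices lie in the convex hull of the old ones and do not change the maximum. Thus $\limsup_m\|f\|_{m,S}\le\|f\|_{\rm tsp}$.

Conversely, write a string of energy at most one as a chain, using Proposition 1. Every $\|u_l\|_q$ is at most $m^{-\kappa}$. Let $t$ be the last index with $s_t=-1$, or $t=0$ if there is none. Then $0\le y_t\le2dm^{-\kappa}$, and replacing $y_t$ by zero changes $y_m$ by at most this amount. The remaining chain has only positive signs, so it is a maximum along a path of length at most one. Hence every member of $\mathcal B_m$ is within $2dm^{-\kappa}$ of the unit ball of $\|\cdot\|_{\rm tsp}$. Continuity gives $\liminf_m\|f\|_{m,S}\ge\|f\|_{\rm tsp}$. $\Box$

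## 4 The Effect of Depth on Basis-path Regularization

In this section, we compare depths $m+2$ and $k+2$, where $1\le m\le k$. Throughout, we write
$$T=\min\{\sqrt k,\ k/m\}.$$

### 4.1 The Cost of Approximation

**Theorem 2.** *(a) If $\|f\|_k\le1$ and $0<\varepsilon<1/2$, there is a function $g$ with*
$$\sup_{\mathcal X}|f-g|\le\varepsilon,\qquad\|g\|_m\le\exp\big(CT\log^3(kd/\varepsilon)\big).$$

*(b) Let $k$ be a multiple of four, let $d=2k+1$, and put*
$$F(x)=\max\Big\{0,\ \max_{i\le k}\,(x_i+x_{k+i}-3x_d)\Big\}\in[0,1].$$
*Then $F\in4k\mathcal B_k$. There is a distribution $\mu$ on the corners of $\mathcal X$ such that, for every $m\le k$ and every $g$,*
$$\mathbb E_\mu|F-g|\ge\frac13-Ck^2e^{-cT/\log^2k}\,\|g\|_m.$$

Both parts use the level sets of a string. Suppose the pieces of an $m$-string $g$ take values in $[-1,1]$. We call $\chi_l=\mathbb I(\ell_l>t)$ and $1-\chi_l$ *literals*, and a product of literals a *conjunction*. Setting $\epsilon_0=1$ and unrolling the recursion gives
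$$g=-1+\int_{-1}^1\mathbb I(g>t)\,dt,\qquad\mathbb I(g>t)=\sum_{l:\,\epsilon_l=1}\chi_l\prod_{\substack{l'>l\\\epsilon_{l'}=1}}(1-\chi_{l'})\prod_{\substack{l'>l\\\epsilon_{l'}=-1}}\chi_{l'}.\tag{4}$$
This is a sum of at most $m+1$ conjunctions, each of at most $m+1$ literals. The identity is pointwise and does not require the pieces to be linear.

We prove (b) here and (a) in the supplementary materials. We use two published results on polynomial approximation over $\{0,1\}^M$.

- Every polynomial within $1/3$ of OR has degree at least $c\sqrt M$ (Nisan and Szegedy 1994).
- For every $h\ge1$, some polynomial of degree at most $C\sqrt{Mh}$ is within $2^{-h}$ of AND (Buhrman et al. 1999).

**Proof of Theorem 2(b):** The function $F$ is a $k$-string with $z_0=0$ and steps of length at most four, so $F\in4k\mathcal B_k$.

Step 1 (writing functions as matrices): Put $k'=k/4$, and index $1,\dots,k$ by pairs $(j,e)\in[k']\times\mathbb Z_4$. For $\alpha,\alpha'\in\mathbb Z_4^{k'}$, define a corner $x(\alpha,\alpha')$ by
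$$x_{(j,e)}=1+\mathbb I(\alpha_j=e),\qquad x_{k+(j,e)}=1+\mathbb I(e+\alpha_j'\in\{0,1\}).$$
At this corner $F=\mathrm{OR}(\eta)$, where $\eta_j=\mathbb I(\alpha_j+\alpha'_j\in\{0,1\})$. We regard functions on these corners as matrices indexed by $(\alpha,\alpha')$.

Let $\nu(X)$ be the least $\sum_i|c_i|$ such that $X=\sum_ic_iu_iv_i^\top$, with all entries of $u_i,v_i$ in $[-1,1]$. This norm is submultiplicative under entrywise products.

Step 2 (constructing a witness): By the first cited result and linear programming duality, there are an integer $D\ge c\sqrt k$ and a function $\psi$ on $\{0,1\}^{k'}$ such that
$$\sum|\psi|=1,\qquad\sum\psi\cdot\mathrm{OR}\ge\tfrac13,$$
and $\psi$ is orthogonal to all polynomials of degree less than $D$.

Put $\Psi(\alpha,\alpha')=8^{-k'}\psi(\eta)$. Each $\eta$ has $8^{k'}$ preimages. Thus $\mu=|\Psi|$ is a distribution and $\langle\Psi,F\rangle\ge1/3$.

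Let $G$ be the $4\times4$ matrix with entries $(-1)^{\mathbb I(e+e'\in\{0,1\})}$. It has zero row and column sums and spectral norm $2\sqrt2$. For $I\subset[k']$, let $G_I$ be the tensor product with factor $G$ on $I$ and the $4\times4$ all-ones matrix elsewhere. The Fourier expansion of $\psi$ gives
$$\Psi=8^{-k'}\sum_{|I|\ge D}\hat\psi_IG_I,\qquad|\hat\psi_I|\le2^{-k'}.$$
Distinct $G_I$ have orthogonal row spaces and orthogonal column spaces. So $\Psi$ has spectral norm at most $4^{-k'}2^{-D/2}$, and
$$|\langle\Psi,X\rangle|\le2^{-D/2}\nu(X).\tag{5}$$
Also, $\Psi$ has zero row and column sums, so it annihilates $\mathrm{Lin}$.

Step 3 (bounding one literal): Take an $m$-string $g$ with $z_0=0$ and energy at most one. Each piece of $g/(4d)$ has the form $U(\alpha)+V(\alpha')$ with $|U|,|V|\le1/2$. Fix an integer $1\le h\le k$, and round every $U$ and $V$ to the nearest multiple of $2^{-h}$. This changes $g/(4d)$ by at most $2^{-h}$.

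After rounding, $U$ takes at most $2^h+1$ values. The condition $U+V>t$ therefore says that an $(h+1)$-bit integer determined by $\alpha$ exceeds one determined by $\alpha'$. Split this event according to the first differing bit. Each of the $h+1$ terms is a $0/1$ matrix of rank at most one, multiplied entrywise by the indicator that two prefixes are equal. That indicator is $\mathbb E[s(\text{prefix})s(\text{prefix}')]$ for independent uniform signs $s(\cdot)$, so it has $\nu\le1$. Hence every literal has $\nu\le h+2$.

Step 4 (bounding one string): By the second cited result, a conjunction of $M\le m+1$ literals is within $2^{-h}$ of a multilinear polynomial in them, of degree $D'\le C\sqrt{mh}$. The polynomial is bounded by two on the cube. By Möbius inversion, its coefficients of degree $j$ are at most $2^{j+1}$ in absolute value. As a matrix, it therefore has
$$\nu\le\sum_{j\le D'}\binom Mj2^{j+1}(h+2)^j\le\exp\big(C\sqrt{mh}\log k\big).$$
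Combining this with (4) and (5), we get
$$|\langle\Psi,g\rangle|\le Ck^2\Big(2^{-h}+2^{-D/2}e^{C\sqrt{mh}\log k}\Big).$$
Take $h=\lfloor c'T/\log^2k\rfloor$ for a small absolute constant $c'$. Since $T\le k/m$, the exponential factor is at most $2^{D/4}$. Since $T\le\sqrt k$, we have $h\le D/4$. Thus
$$|\langle\Psi,g\rangle|\le Ck^2e^{-cT/\log^2k}.$$
If this choice gives $h=0$, the same bound follows from $|g|\le2d$.

By convexity, the bound holds for an arbitrary $g$ with the extra factor $\|g\|_m$. The claim follows from $\mathbb E_\mu|F-g|\ge\langle\Psi,F-g\rangle$. $\Box$

### 4.2 Generalization Error

Let $k,d,F,\mu$ be as in Theorem 2(b), and draw $x^{(1)},\dots,x^{(n)}$ independently from $\mu$. Among predictors $f$ of depth $m+2$ and width $H$, we minimize
$$\frac1n\sum_{i=1}^n\big|f(x^{(i)})-F(x^{(i)})\big|+\lambda\Omega,\qquad\Omega=\Theta(w)+\sup_{\mathcal X}|f|.\tag{6}$$
The supremum serves only to control the free linear term. Part (a) below also holds without it.

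**Theorem 3.** *Suppose $H\ge Ck^6n^2$.*

*(a) If $n\le ck^{-4}\exp(cT/\log^2k)$, then for every sample and every $\lambda>0$, every minimizer of (6) has $\mathbb E_\mu|f-F|\ge1/4$.*

*(b) Let $0<\varepsilon<1/2$. If $n\ge\exp(CT\log^3(k/\varepsilon))$, there is a $\lambda$, independent of the sample, for which minimizers of (6) have expected test error at most $\varepsilon$. When $m=k$, it suffices that $n\ge Ck^8/\varepsilon^2$.*

**Proof:**

Step 1 (the lower bound): Let $S$ be the set of sample points. For a corner $x'$, the function $1-\|x-x'\|_1$ is linear on $\mathcal X$, with coefficient norm at most $Ck$. Hence
$$\sum_{x'\in S}F(x')\,\sigma(1-\|x-x'\|_1)$$
lies in $Ckn\mathcal B_m$ and fits the sample. Lemma 2(b) gives a predictor with zero training error and $\Omega\le Ck^2n$. So every minimizer has $\Theta(w)\le Ck^2n$.

By Lemma 1 and the assumption on $H$, the minimizer is within $1/24$ of a function $g$ with $\|g\|_m\le Ck^2n$. By Theorem 2(b) and the assumption on $n$, its test error is at least $\frac13-\frac1{24}-\frac1{24}=\frac14$.

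Step 2 (a competitor for the upper bound): Apply Theorem 2(a) to $F/(4k)$ with accuracy $\varepsilon/(4k)$. This gives $g\in\tau\mathcal B_m+\mathrm{Lin}$ within $\varepsilon$ of $F$, where $\tau=\exp(CT\log^3(k/\varepsilon))$. If $m=k$, we may instead take $g=F$ and $\tau=4k$.

Apply Lemma 2(b) to the part of $g$ in $\tau\mathcal B_m$. We obtain a predictor that equals $g$ on the sample, has $\Theta(w)\le8\tau$, and is bounded by $2+4d\tau$. Its penalty $\Omega$ is at most $B=14d\tau$. With $\lambda=\varepsilon/B$, every minimizer has training error at most $2\varepsilon$ and $\Omega\le2B$.

Step 3 (uniform convergence): Both hypotheses in (b) imply $H\ge n\ge Cmd^3B^2/\varepsilon^2$. By Lemma 1, every minimizer is within $\varepsilon$ of a function $g'+\langle b,\cdot\rangle$ with $g'\in2B\mathcal B_m$. The linear part is bounded by $CdB$ on $\mathcal X$, so $\|b\|_1\le CdB$.

The strings generating $\mathcal B_m$ have their vertices in $[-1,1]^d$. Rounding the vertices gives a uniform $\delta$-cover of size $2^m(Cd/\delta)^{md}$ for $\delta\le2d$. By Dudley's entropy bound, these strings, and hence $\mathcal B_m$, have Rademacher complexity at most $Cd\sqrt{md/n}$. The functions $g'+\langle b,\cdot\rangle$ thus have complexity at most $CdB\sqrt{md/n}$.

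By symmetrization and contraction, their expected uniform gap between training and test error is at most $\varepsilon$. The expected test error of the minimizer is therefore at most $5\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/5$ finishes the proof. $\Box$

We now discuss how the sample size changes with depth. (1) For $m\le\sqrt k$, it is $\exp(\tilde\Theta(\sqrt k))$, so additional layers hardly help. (2) For $m\ge\sqrt k$, its logarithm falls like $k/m$, up to logarithmic factors. It is still superpolynomial at $m=\lfloor k/\log^4k\rfloor$, and polynomial at $m=k$. (3) The obstacle comes from the regularizer. On the corners,
$$F=1-\sigma\Big(1-\sum_i\sigma(x_i+x_{k+i}-3)\Big),$$
which is a three-layer network with $\ell_1$ path norm $O(k)$. At large width, the BP norm makes memorizing the sample cheaper than any network of small depth that generalizes.

## 5 Conclusion

We determined the representation cost of the BP norm and the BP regularizer in wide ReLU networks of every depth $L\ge3$. Within a constant factor, it is a convex norm over max-min strings. This description gave nearly matching bounds on the effect of depth on approximation cost and sample size. The results concern global minimizers, one output and positive inputs, and the exponents match only up to logarithmic factors. It remains open to treat signed inputs and vector outputs, and to decide whether gradient methods reach these minimizers.

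## Supplementary Materials

### A. Proof of Proposition 1

Put $\epsilon_m=v$, $\epsilon_{l-1}=s_l\epsilon_l$, $z_0=0$ and $\Delta_l=-\epsilon_lu_l$. We show by induction that $y_l=\epsilon_l(g_l-\ell_l)$. Both sides vanish at $l=0$. For $l\ge1$,
$$\epsilon_l(g_l-\ell_l)=\sigma\big(\epsilon_l(g_{l-1}-\ell_l)\big)=\sigma\big(\epsilon_l\epsilon_{l-1}y_{l-1}-\epsilon_l\langle\Delta_l,x\rangle\big)=y_l.$$
Thus $vy_m=g_m-\ell_m$. Given a string, the same relations define $s_l,u_l,v$, with either choice of $\epsilon_0$. $\Box$

### B. Proof of Theorem 2(a)

Step 1 (reduction to one conjunction): We have $f\in2\mathcal B_k+\mathrm{Lin}$. Divide a string generating $\mathcal B_k$ by $2d$. Its pieces then take values in $[-1,1]$, and its vertices have norm at most one.

Put $\delta=\varepsilon/(40kd)$ and $\Lambda=\log(2/\delta)$. By convexity and (4), it suffices to approximate the integral over $t$ of one conjunction within $4\delta$, by a function of norm at most $\exp(CT\Lambda^3)$. By repeating literals, we may assume that the conjunction has exactly $2k$ of them. Their mean $\bar\chi$ is one when the conjunction holds, and at most $1-1/(2k)$ otherwise.

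For $0<\gamma\le1/2$, let $r=\lceil2\Lambda/\sqrt\gamma\rceil\le3\Lambda/\sqrt\gamma$ and
$$Q(y)=\mathsf T_r\Big(\frac y{1-\gamma}\Big)\Big/\mathsf T_r\Big(\frac1{1-\gamma}\Big),$$
where $\mathsf T_r$ is the Chebyshev polynomial. The denominator is at least $\frac12(1+\sqrt{2\gamma})^r\ge1/\delta$. Hence $Q(1)=1$, $|Q|\le\delta$ on $[0,1-\gamma]$, and $|Q|\le1$ on $[0,1]$. The absolute values of its coefficients sum to at most $(2+2\sqrt2)^r\le5^r$.

Step 2 (the case $m\ge6\Lambda\sqrt k$): Here $T=k/m$. Put
$$h=\Big\lfloor\frac{m^2}{36k\Lambda^2}\Big\rfloor\in[1,k],\qquad\gamma=\frac h{4k}.$$
When the conjunction fails, $\bar\chi^h\le e^{-h/(2k)}\le1-\gamma$. So $Q(\bar\chi^h)$ is within $\delta$ of the conjunction. Its degree in the literals is at most $rh\le6\Lambda\sqrt{kh}\le m$, and $r\le C\Lambda^2T$. Expanding it gives a combination of conjunctions of at most $m$ literals, with total absolute coefficient at most $5^r$.

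A conjunction with positive literals $I^+$ and negated literals $I^-$ integrates to
$$\sigma\Big(\min_{I^+}\ell_l-\max_{I^-}\ell_l\Big)=\max\Big(\min_{I^+}\ell_l,\ \max_{I^-}\ell_l\Big)-\max_{I^-}\ell_l,$$
where an empty minimum is $x_d$ and an empty maximum is $-x_d$. Both terms on the right are strings with at most $m$ steps of length at most two. We obtain an approximation with error at most $2\delta$ and norm at most $4m\,5^r\le\exp(CT\Lambda^2)$.

Step 3 (the case $m<6\Lambda\sqrt k$): Here $T\ge\sqrt k/(6\Lambda)$. Take $\gamma=1/(2k)$, so that $r\le5\Lambda\sqrt k$. Then $\int_{-1}^1Q(\bar\chi)\,dt$ has error at most $2\delta$.

For almost every $t$, each literal equals $W(\pm(\ell_l(x)-t))$, where $W$ is the $2\pi$-periodic indicator of $(0,\pi)$. Replace $W$ by its Fejér mean of degree $K$. This mean takes values in $[0,1]$, and the absolute values of its Fourier coefficients sum to at most $3K$. The $j$-th coefficient of $W$ is $O(1/|j|)$, so by Parseval's identity the $L^1$ error over a period is at most $C/\sqrt K$.

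Markov's inequality gives $|Q'|\le2r^2$ on $[0,1]$. The choice $K=\lceil(Cr^2/\delta)^2\rceil$ therefore adds error at most $\delta$, and $\log K\le C\Lambda$.

Expand the resulting expression and integrate over $t$. We get a combination of waves $\cos(\omega\ell(x)+\vartheta)$ with total absolute coefficient at most $2(15K)^r$. In each wave, $0\le\omega\le rK$, and $\ell$ lies in the convex hull of the functions $\pm\ell_l$.

A piecewise linear interpolant of $y\mapsto\cos(\omega y+\vartheta)$ on $[-1,1]$ is an affine function plus $\sum_jc_j\sigma(y-y_j)$, with $\sum_j|c_j|\le2\omega^2$. Each $\sigma(\ell(x)-y_jx_d)$ has string norm at most two. Interpolating on a fine enough grid adds total error at most $\delta$. The final error is at most $4\delta$, and the norm is at most
$$8(rK)^2(15K)^r\le\exp(C\Lambda^2\sqrt k)\le\exp(CT\Lambda^3).\qquad\Box$$
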